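\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\regret}{regret}
\DeclareMathOperator{\expect}{\mathbb{E}}

\title{Regret-optimal control with finite history}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far into the past a controller must look in order to minimize dynamic regret in a linear time-varying system. The regret-optimal controller of Goel and Hassibi adds a linear combination of all past disturbances to the $H_2$-optimal action, while the disturbance-action controllers used in online learning keep only the last $\ell$ of them, usually with $\ell$ logarithmic in the horizon. We show that a logarithmic history does not suffice. There are three-dimensional systems in which two predictions eliminate regret entirely, and yet every controller with history $\ell$, linear or not, exceeds the optimal regret by a factor $1+\Omega(\ell^{-3})$. We also prove a matching upper bound, which applies to every time-varying system and does not depend on its dimensions or horizon. If $h$ predictions shrink the optimal regret by a factor $h^{-2\alpha}$, then the worst-case relative loss from a history of length $\ell$ is $\Theta(\ell^{-\min(\alpha,3)})$. The upper bound is a banded version of Arveson's distance formula, which we obtain by tapering an optimal controller with matrix-valued weights.
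\end{abstract}

\section{Introduction}
An online controller has to act before it knows the disturbances that are still to come. One way to measure the cost of this ignorance is \textit{dynamic regret}, the gap between the cost of the controller and that of the best sequence of actions in hindsight. \citet{gh2020} posed the problem of finding the smallest $\gamma$ for which a causal controller can guarantee regret at most $\gamma^2\|w\|_2^2$ on every disturbance $w$, and reduced it to $H_\infty$ control. Since this formulation is exactly minimax, the resulting regret bound cannot be lowered. One can, however, hope to attain it with a simpler controller.

Goel and Hassibi point out a symmetry between the regret-optimal controller and its offline benchmark. Both add a correction to the $H_2$-optimal action; the offline correction is built from future disturbances and the online correction from past ones. In a well-behaved system the offline correction puts exponentially small weight on the distant future, which is why short prediction windows work. The symmetry suggests that the distant past should be equally unimportant. The regret-optimal controller could then be replaced by a disturbance-action controller \citep{agarwal2019} with a history of logarithmic length.

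In this paper we show that this is false, and we determine what is true instead. Even if the offline controller looks only two steps ahead, coming within a factor $1+\varepsilon$ of the optimal regret can require a history of order $\varepsilon^{-1/3}$. Conversely, a history of this order is always enough when the value of the distant future decays quickly. The symmetry thus survives in a quantitative form: in the worst case, the loss from a finite history decays at the same polynomial rate as the gain that remains after finitely many predictions, until the exponent reaches three.

\subsection{Contributions of this paper}
Let $\gamma_h^2$ be the optimal regret per unit of disturbance energy when the controller sees $h$ steps ahead, so that $\gamma_0$ is the quantity $\gamma_{opt}$ of \citet{gh2020}. Let $\beta_\ell^2$ be the optimal value among causal controllers whose correction looks only $\ell$ steps back. Our main result (Theorem \ref{upper-thm}) is that every linear time-varying system satisfies
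\begin{equation}\label{main-eq}
\beta_\ell\le\gamma_0+C\,\mathcal{E}(\ell),\qquad
\mathcal{E}(\ell)=\max_{0\le h<\ell}\left(\frac{h+1}{\ell}\right)^3\gamma_h+\sum_{h\ge\ell}\frac{\gamma_h}{h},
\end{equation}
where $C$ is an absolute constant. We make no assumption of stability, controllability or slow variation, and no assumption about the regret-optimal controller itself.

We then construct a two-parameter family of systems which shows that the rates implied by (\ref{main-eq}) cannot be improved, even by nonlinear controllers (Theorem \ref{lower-thm}). Together, the two theorems give the exact exponent $\min(\alpha,3)$ when $\gamma_h$ decays like $h^{-\alpha}$, along with the exact dependence on the time scale of the decay (Corollary \ref{rate-cor}). The cubic lower bound persists if the $H_2$ feedback is replaced by any state feedback with a fixed stability margin (Corollary \ref{feedback-cor}).

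\subsection{Related work}
Our results connect regret-optimal control with the approximation of controllers by finite impulse responses.

\vspace{3mm}
\noindent\textbf{Regret-optimal control.} The problem, including its variants with predictions and delay, is due to \citet{gh2020}; see also \citet{gh2021}. \citet{sabag2021} reduce the time-invariant case to the Nehari problem and show that nonlinear controllers give no advantage. Lemma \ref{reduction-lemma} below is the finite-horizon counterpart of their reduction, and is closely related to the descriptions of the offline controller in \citet{ghpower} and \citet{foster2020}; we do not claim it as new. \citet{liu2026} study the regret of controllers with preview. These works do not constrain how many past disturbances the controller uses.

\vspace{3mm}
\noindent\textbf{Finite histories in control.} The closest result is that of \citet{goel2022}. They show that, in a time-invariant system, the controller with optimal competitive ratio is approximated by a disturbance-action controller with logarithmic history. Exponentially small truncation errors also appear in system level synthesis \citep{dean2017,anderson2019}. In all three works the rate is expressed through the stability margin of the \textit{optimal} closed loop. Our examples show that, for regret, this margin can be arbitrarily small when the plant and its $H_2$ loop are both nilpotent. A bound in terms of the plant must therefore take a different form, and (\ref{main-eq}) is such a bound.

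\vspace{3mm}
\noindent\textbf{Approximation and prediction.} Solutions of the scalar Nehari and Carath\'eodory--Fej\'er problems have long been used to construct polynomial approximations and finite filters \citep{trefethen1981,kootsookos1992}. The classical way to shorten an impulse response without increasing its norm is to smooth the transfer function with a positive kernel, a method that saturates at order $\ell^{-2}$ \citep{korovkin1960}. We pass this order, in a setting without transfer functions, by adapting the taper to the system and then repairing it with the completion theorems of \citet{arveson1975} and \citet{parrott1978}. Our cubic lower bound uses the classical fact that prediction from a finite past converges slowly when the spectral density nearly vanishes \citep{grenander1958}; see \citet{song2026} for recent work on the cost of finite context in forecasting.

\section{Preliminaries}
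We adopt the model of \citet{gh2020}. The state starts at $x_0=0$ and obeys
$$x_{t+1}=A_tx_t+B_{u,t}u_t+B_{w,t}w_t,\qquad t=0,\ldots,T-1.$$
The cost and the regret are
$$\cost(w,u)=\sum_{t=0}^{T-1}\left(x_t^\top Q_tx_t+u_t^\top R_tu_t\right),\qquad
\regret(w,u)=\cost(w,u)-\min_{u'}\cost(w,u'),$$
where $Q_t\succeq0$, $R_t\succ0$, and all matrices are known. A controller is any measurable map $w\mapsto u$. Its \textit{level} is the smallest $\gamma$ such that $\regret(w,u)\le\gamma^2\|w\|_2^2$ for all $w$. Signals are zero at times outside the horizon.

The rows and columns of our block matrices are labeled by time. We write $\Pi_{\le t}$ for the projection onto times up to $t$, and $\Pi_{>t}=I-\Pi_{\le t}$. Matrix norms are operator norms, a \textit{contraction} is a matrix of norm at most one, and $X^\dagger$ is the pseudoinverse of $X$.

\subsection{Predictions and history}
Set $P_T=0$ and define, backwards in time,
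$$H_t=R_t+B_{u,t}^\top P_{t+1}B_{u,t},\quad
S_t=P_{t+1}-P_{t+1}B_{u,t}H_t^{-1}B_{u,t}^\top P_{t+1},\quad
P_t=Q_t+A_t^\top S_tA_t.$$
The $H_2$-optimal action is $\bar u_t=-H_t^{-1}B_{u,t}^\top P_{t+1}(A_tx_t+B_{w,t}w_t)$. We compare two problems.

\begin{problem}[Regret-optimal control with $h$ predictions]
Find the infimum $\gamma_h$ of the levels of all controllers in which $u_t$ depends only on $w_0,\ldots,w_{t+h}$.
\end{problem}

\begin{problem}[Regret-optimal control with history $\ell$]
Find the infimum $\beta_\ell$ of the levels of all controllers of the form
$$u_t=\bar u_t+f_t(w_{t-\ell},\ldots,w_t).$$
\end{problem}

\noindent Clearly $\beta_\ell\ge\gamma_0\ge\gamma_1\ge\cdots$. When the maps $f_t$ are linear we obtain a disturbance-action controller with time-varying gains.

\subsection{Regret as a distance}
The only external result used in our proofs is the finite-dimensional case of Arveson's distance formula.

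\begin{theorem}[\citealp{arveson1975}; see also \citealp{parrott1978}]\label{arveson-thm}
For every finite block matrix $X$, with blocks of arbitrary sizes,
$$\min\{\|X-L\|: L_{t,s}=0\text{ for }s>t\}=\max_t\|\Pi_{\le t}X\Pi_{>t}\|.$$
\end{theorem}

\begin{lemma}\label{reduction-lemma}
Let $v_t=H_t^{1/2}(u_t-\bar u_t)$. There is a strictly upper triangular block matrix $N$ such that
$$\regret(w,u)=\|v-Nw\|_2^2,\qquad \gamma_h=\max_t\|\Pi_{\le t}N\Pi_{>t+h}\|.$$
\end{lemma}

\begin{proof}
With $z_t=A_tx_t+B_{w,t}w_t$, we have $u_t^\top R_tu_t+x_{t+1}^\top P_{t+1}x_{t+1}=\|v_t\|^2+z_t^\top S_tz_t$. Summing over $t$ gives
$$\cost(w,u)=\|v\|_2^2+\sum_t\left(2x_t^\top A_t^\top S_tB_{w,t}w_t+w_t^\top B_{w,t}^\top S_tB_{w,t}w_t\right).$$
The state $x_t$ is linear in the values of $v$ and $w$ before time $t$. Hence the cost is $\|v\|_2^2-2v^\top Nw$ plus a function of $w$, with $N$ strictly upper triangular. For fixed $w$ the map $u\mapsto v$ is a bijection, which proves the first identity.

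This bijection and its inverse are causal, so $u$ uses $h$ predictions exactly when $v$ does. A controller of finite level has $v=0$ when $w=0$. It therefore has $\Pi_{\le t}v=0$ whenever $\Pi_{\le t+h}w=0$, so its level is at least $\|\Pi_{\le t}N\Pi_{>t+h}\|$. Theorem \ref{arveson-thm}, with column labels shifted by $h$, gives a linear controller attaining the maximum of these norms.
\end{proof}

Writing $\bar A_t=A_t-B_{u,t}H_t^{-1}B_{u,t}^\top P_{t+1}A_t$ for the $H_2$ closed loop, the proof gives
$$N_{t,s}=-H_t^{-1/2}B_{u,t}^\top\bar A_{t+1}^\top\cdots\bar A_s^\top P_{s+1}B_{w,s},\qquad s>t.$$
Thus $\gamma_h$ decays exponentially if this loop is uniformly exponentially stable and the other factors are bounded.

\section{The price of a finite history}
By Lemma \ref{reduction-lemma}, a linear controller with history $\ell$ corresponds to a matrix $L$ supported on the band $t-\ell\le s\le t$, and its level is $\|N-L\|$. We therefore need a banded version of Theorem \ref{arveson-thm}.

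We briefly describe our approach. Normalize $\gamma_0=1$, let $E=N-L$ be the error matrix of an optimal controller, and add columns so that the rows of $E$ are orthonormal. To make the rows after some time forget the distant past, we multiply them by a ramp of length about $\ell$. The ramp has slope $1/\ell$, and a typical entry of a unit vector along it has size at most $\ell^{-1/2}$. The tapered rows can thus be kept orthogonal to the earlier rows up to an error of order $\ell^{-3/2}$. Tapering also shortens the rows, and this slack allows us to pay only the \textit{square} of the error.

There are two obstacles. First, some entries are much larger than is typical, and their location depends on which combination of rows we look at. We use a matrix-valued ramp which, at each time, is flat in the directions where the entries are large. Second, there is no slack where the ramp begins. We use a chain of ramps of doubling lengths, each paid for by the slack of the earlier ones. The details are in Appendix \ref{upper-sec}.

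\begin{theorem}\label{upper-thm}
There is an absolute constant $C$ such that, for every system and every $\ell\ge1$, some controller
$$u_t=\bar u_t+\sum_{k=0}^{\ell}K_{t,k}w_{t-k}$$
has level at most $\gamma_0+C\,\mathcal{E}(\ell)$, with $\mathcal{E}(\ell)$ defined in (\ref{main-eq}).
\end{theorem}

\noindent The best gains can be found by minimizing $\|N-L\|$ over banded $L$, which is a semidefinite program.

\subsection{Matching lower bounds}
For $c\in(0,1)$ and an integer $d\ge1$, let $\mathcal{P}(c,d)$ be the time-invariant system with scalar $u_t$ and $w_t$, state $(x^0_t,\ldots,x^{d+1}_t)$, dynamics
\begin{align*}
x^0_{t+1}&=u_t, & x^1_{t+1}&=x^0_t+\sqrt2\,(1-c^2)w_t,\\
x^j_{t+1}&=x^{j-1}_t\quad(2\le j\le d), & x^{d+1}_{t+1}&=x^d_t-\sqrt2\,c\,w_t,
\end{align*}
and stage cost $(x_t^{d+1})^2+u_t^2$. This is a shift register: its state matrix is nilpotent and all of its matrices have norm at most $\sqrt2$. Its $H_2$-optimal action is zero, and its offline controller looks only $d+1$ steps ahead. We prove the next theorem in Appendix \ref{lower-sec}.

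\begin{theorem}\label{lower-thm}
For $T\ge2d+3$, the system $\mathcal{P}(c,d)$ has $\gamma_0=1$, $\gamma_h=c$ for $1\le h\le d$, and $\gamma_h=0$ for $h>d$. Moreover:
\begin{enumerate}
\item[(a)] Let $\ell\ge d$, $k=\lfloor(\ell+1)/d\rfloor$ and $c^2=k/(k+1)$. If $T\ge5000\,\ell^3/d^2$, then
$$\beta_\ell^2\ge1+\frac1{250}\left(\frac d\ell\right)^3.$$
\item[(b)] Let $d=\ell+2$ and $c\le1/2$. If $T\ge30(d+2)/c$, then $\beta_\ell^2\ge1+c/3$.
\end{enumerate}
\end{theorem}

\noindent The two theorems together determine the worst-case price of a finite history.

\begin{corollary}\label{rate-cor}
Let $\alpha>0$ and let $\ell\ge\tau\ge1$ be integers. Over all systems, of any dimensions and horizon, with $\gamma_0>0$ and $\gamma_h\le(\tau/h)^\alpha\gamma_0$ for $h\ge\tau$,
$$\sup\left(\frac{\beta_\ell^2}{\gamma_0^2}-1\right)=\Theta\left(\left(\frac\tau\ell\right)^{\min(\alpha,3)}\right),$$
where the constants depend only on $\alpha$. Over the systems with $\gamma_0>0$ and $\gamma_h=0$ for $h>\tau$, the supremum is $\Theta((\tau/\ell)^3)$.
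\end{corollary}

\begin{proof}
The maximum in $\mathcal{E}(\ell)$ is at most $8(\tau/\ell)^{\min(\alpha,3)}\gamma_0$, and the sum is at most $(1+1/\alpha)(\tau/\ell)^\alpha\gamma_0$. This gives the upper bounds; for the second class take $\alpha=3$. The system of Theorem \ref{lower-thm}(a) with $d=\tau$ belongs to all the classes and gives the lower bound with exponent $3$. Theorem \ref{lower-thm}(b) with $c=\frac12(\tau/(\ell+2))^\alpha$ gives the lower bound with exponent $\alpha$.
\end{proof}

\vspace{2mm}
\textit{If predictions beyond a time scale $\tau$ have rapidly decaying value, then a history of order $\tau\varepsilon^{-1/3}$ is sufficient, and in the worst case necessary, for regret within a factor $1+\varepsilon$ of optimal.}
\vspace{2mm}

\noindent For example, a relative error of $T^{-1/2}$ requires a history of order $T^{1/6}$, already in dimension three.

Disturbance-action controllers are often built on an arbitrary strongly stable feedback instead of the $H_2$ feedback. This freedom does not change the lower bound.

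\begin{corollary}\label{feedback-cor}
Fix $\kappa\ge1$ and $\rho\in(0,1)$, and let $\ell$ be sufficiently large. Take the system and horizon of Theorem \ref{lower-thm}(a) for $d=1$ and history $2\ell$. Consider a controller $u_t=K_tx_t+f_t(w_{t-\ell},\ldots,w_t)$ such that $\|K_t\|\le\kappa$ and every product of $j$ consecutive matrices $A+B_uK_t$ has norm at most $\kappa\rho^j$. Its level is $1+\Omega(\ell^{-3})$.
\end{corollary}

\noindent The proof is in Appendix \ref{lower-sec}. There we also note that, although the system in Theorem \ref{lower-thm}(a) depends on $\ell$, a single three-dimensional time-varying system exhibits the cubic rate for every $\ell$.

\subsection{Predictions and delay}
The proof of Theorem \ref{upper-thm} applies to any strictly upper triangular block matrix. If the controller has $h_0$ predictions, we apply it to the entries $N_{t,s}$ with $s>t+h_0$, after shifting the column labels by $h_0$. The conclusion then holds for a correction based on $w_{t-\ell},\ldots,w_{t+h_0}$, with $\gamma_{h_0+h}$ in place of $\gamma_h$. Systems with input delay are covered by the state augmentation of \citet{gh2020}. The larger state costs nothing, because $C$ does not depend on the dimension.

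\section{Conclusion}
We have determined, up to constant factors, how much history is needed in the worst case to approach the optimal dynamic regret. The answer is governed by the value of predictions, but the rate saturates at $\ell^{-3}$, even in systems where predictions beyond the next two steps are worthless.

Several questions remain. The constant $C$ produced by our proof is very large, and we have not tried to optimize it. Our bounds are tight over the classes in Corollary \ref{rate-cor}, but an individual system may need much less history, and it would be useful to recognize when this happens. It would also be interesting to find the corresponding exponent for measurement feedback and for the competitive ratio.

\appendix

\section{Proof of Theorem \ref{upper-thm}}\label{upper-sec}
We construct one ramp, use a chain of ramps to erase the history at one time, repeat this along the horizon, and finally remove a bandedness assumption. Time labels range over all integers; blocks outside the horizon are empty.

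Until Section \ref{general-sec}, fix a real number $\tau\ge1$ and a power of two $m\ge2$, and set
$$\theta=2^{-12},\qquad C_0=2^{51},\qquad\sigma=(\tau/m)^3,\qquad\varepsilon=C_0\sigma.$$
We assume that $\varepsilon\le1/4$. A block matrix $E$ is \textit{localized up to time $b$} if, for all $t\le b$,
\begin{equation}\label{local-eq}
\|\Pi_{\le t}E\Pi_{>t+h}\|\le\min\left\{1,\left(\frac{\tau}{h+1}\right)^3\right\}\quad(h\ge0),
\qquad E_{t,s}=0\quad(s>t+m).
\end{equation}
The minimum in (\ref{local-eq}) is at most $8\tau^3/(\tau+h)^3$.

\subsection{A matrix-valued ramp}
Let $E$ be a contraction which is localized up to time $b$. Let $\hat E=\begin{bmatrix}(I-EE^\top)^{1/2}&E\end{bmatrix}$, where the new columns have label $-\infty$, so that $\hat E\hat E^\top=I$. Let $F$ consist of the rows of $\hat E$ after time $b$, and let $M_r=F\Pi_{\le r}F^\top$. The matrices $M_r$ increase with $r$, and
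\begin{equation}\label{orth-eq}
M_r\preceq FF^\top=I,\qquad F\hat E^\top\Pi_{\le t}=0\quad(t\le b).
\end{equation}

\begin{lemma}\label{ramp-lemma}
Let $q\le b$, let $\lambda$ be a positive even integer, and set
$$\mathcal{I}=\{q-\lambda,\ldots,q-1\},\qquad\delta=(\tau/\lambda)^3,\qquad W=M_{q+\lambda/2}+\delta I.$$
There are matrices $D_r$, $r\in\mathcal{I}$, with $\sum_rD_r=I$, such that for every $t$,
\begin{align}
\Big\|W^{-1/2}\sum_{r\in\mathcal{I},\,r\ge t}(D_r-\lambda^{-1}I)F\Pi_{\le r}\Big\|&\le2\theta,\label{ramp1-eq}\\
\Big\|W^{-1/2}\sum_{r\in\mathcal{I},\,r\ge t}D_rF\Pi_{>r}\hat E^\top\Pi_{\le t}\Big\|&\le104\sqrt\delta/\theta.\label{ramp2-eq}
\end{align}
\end{lemma}

\begin{proof}
Let $e=q+\lambda/2$ and $\omega_k=\tau^2/(2(\tau+k)^3)$, so that $\sum_{k\ge0}\omega_k\le1$. For $r\in\mathcal{I}$, let $\Omega_r$ be block diagonal, equal to $\omega_{s-r-1}I$ at the times $r<s\le e$ and zero elsewhere. Then $\sum_r\Omega_r\preceq\Pi_{\le e}$, so the matrices
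$$G_r=W^{-1/2}F\Omega_rF^\top W^{-1/2}$$
satisfy $\sum_rG_r\preceq I$. Let $J_r$ be the spectral projection of $G_r$ for the interval $[0,1/(\theta^2\lambda)]$. Since $I-J_r\preceq\theta^2\lambda G_r$, the average $\Psi=\lambda^{-1}\sum_rJ_r$ satisfies $(1-\theta^2)I\preceq\Psi\preceq I$. Define
$$D_r=\lambda^{-1}W^{1/2}\Psi^{-1}J_rW^{-1/2}.$$
These matrices sum to $I$.

To prove (\ref{ramp1-eq}), let $X_r=W^{-1/2}F\Pi_{\le r}$ for $r\ge t$ and $X_r=0$ otherwise. Each $X_r$ is a contraction because $M_r\preceq W$. The matrix in (\ref{ramp1-eq}) equals
$$(\Psi^{-1}-I)\,\frac1\lambda\sum_rJ_rX_r-\frac1\lambda\sum_r(I-J_r)X_r.$$
The first term has norm at most $\theta^2/(1-\theta^2)\le\theta$. By Cauchy--Schwarz, the second has norm at most $\|I-\Psi\|^{1/2}\|\lambda^{-1}\sum_rX_r^\top X_r\|^{1/2}\le\theta$.

To prove (\ref{ramp2-eq}), we may assume $t<q$. Write $\Pi_{>r}=\Omega_r^{1/2}(\Omega_r^\dagger)^{1/2}+\Pi_{>e}$, and consider the first summand. The choice of $J_r$ gives
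$$\|W^{-1/2}D_rF\Omega_r^{1/2}\|\le\frac2\lambda\|J_rG_rJ_r\|^{1/2}\le\frac{2}{\theta\lambda^{3/2}}.$$
Comparing diagonal entries, we see that
$$\Omega_r^\dagger\preceq\frac2{\tau^2}\Big(\tau^3\Pi_{>r}+3\sum_{k\ge1}(\tau+k)^2\Pi_{>r+k}\Big).$$
With $j=r-t\ge0$, condition (\ref{local-eq}) therefore yields
$$\|(\Omega_r^\dagger)^{1/2}\hat E^\top\Pi_{\le t}\|^2
\le128\tau^4\Big(\frac{\tau^3}{(\tau+j)^6}+3\sum_{k\ge1}\frac1{(\tau+j+k)^4}\Big)
\le\frac{256\tau^4}{(\tau+j)^3}.$$
Since $\sum_{j\ge0}16\tau^2(\tau+j)^{-3/2}\le48\tau^{3/2}$, the first summand contributes at most $96\sqrt\delta/\theta$ in total.

For the second summand, $\|W^{-1/2}D_rF\|\le2/(\lambda\sqrt\delta)$. Also $\|\Pi_{>e}\hat E^\top\Pi_{\le t}\|\le8\delta$, because $e-t>\lambda/2$. There are at most $\lambda$ values of $r$, so the total contribution is at most $16\sqrt\delta\le8\sqrt\delta/\theta$.
\end{proof}

\subsection{Erasing the history at one time}

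\begin{lemma}\label{cut-lemma}
Let $E$ be a contraction which is localized up to time $b$. There is a contraction $E'$ with the following properties.
\begin{enumerate}
\item[(i)] For $t>b$, we have $E'_{t,s}=(1-\sigma)E_{t,s}$ if $s>b$, and $E'_{t,s}=0$ if $s\le b-2m$.
\item[(ii)] For $t\le b$ and $s>t$, we have $E'_{t,s}=\sqrt{1-\varepsilon}\,E_{t,s}$ if $t>b-3m$, and $E'_{t,s}=E_{t,s}$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{The taper.} Set $b_i=b-2^i$. For $i=1,\ldots,\log_2m$, apply Lemma \ref{ramp-lemma} with $q=b_i$ and $\lambda=2^i$. The intervals $\mathcal{I}_i=\{b_{i+1},\ldots,b_i-1\}$ are disjoint, and the corresponding parameters are $\delta_i=(\tau/2^i)^3$ and $W_i=M_{b_{i-1}}+\delta_iI$. Choose weights $\eta_i$ proportional to $16^i$ with $\sum_i\eta_i=1-\sigma$. Then $\eta_i\le(2^i/m)^4$, so $\eta_i\delta_i\le\sigma2^i/m$ and
\begin{equation}\label{weights-eq}
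\sum_i\eta_i\delta_i\le2\sigma,\qquad\sum_i\sqrt{\eta_i\delta_i}\le4\sqrt\sigma,\qquad\sum_{i\le2}\eta_i\le\frac{272}{m^4}\le136\sigma.
\end{equation}
Define
$$F'=\sum_i\eta_i\sum_{r\in\mathcal{I}_i}D_rF\Pi_{>r}.$$
This matrix vanishes on the columns up to $b-2m$, including those labeled $-\infty$, and equals $(1-\sigma)F$ on the columns after $b$. We use it for the rows of $E'$ after time $b$, which gives (i). We prescribe the entries listed in (ii) as stated. The entries with $s\le t\le b$ remain free.

Relabel the rows of $F'$ with a time preceding the horizon. The prescribed entries are then exactly the strictly upper triangular ones. By Theorem \ref{arveson-thm}, it suffices to prove the following for each $t\le b$: the rows of $E'$ up to time $t$, stacked on $F'$, form a contraction when restricted to the columns after $t$. Fix such a $t$ and define
$$Z=(1-\sigma)F-\sum_i\eta_i\sum_{r\in\mathcal{I}_i,\,r\ge t}D_rF\Pi_{\le r}.$$
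Since $\Pi_{\le r}\Pi_{>t}=0$ for $r<t$, we have $Z\Pi_{>t}=F'\Pi_{>t}$. We may therefore work with $Z$ in place of $F'$. From now on, sums over $i$ run over the indices with $b_i>t$, since the others do not contribute to $Z$. Set $V=\sigma I+\sum_i\eta_iW_i$.

\vspace{2mm}
\noindent\textit{The slack.} We claim that
\begin{equation}\label{slack-eq}
I-ZZ^\top\succeq V/512.
\end{equation}
Let
$$\Lambda=\sigma I+\sum_i\eta_i2^{-i}\sum_{r\in\mathcal{I}_i,\,r\ge t}\Pi_{\le r}.$$
This is a diagonal matrix with $0\preceq\Lambda\preceq I$. By (\ref{ramp1-eq}),
$$Z=F(I-\Lambda)-\Xi,\qquad\Xi=\sum_i\eta_iW_i^{1/2}Y_i,\qquad\|Y_i\|\le2\theta,\qquad Y_i=Y_i\Pi_{\le b_i}.$$
If $i\ge3$ and $b_i>t$, then every $r\in\mathcal{I}_{i-2}$ satisfies $r\ge b_{i-1}>t$. This interval contributes at least $\eta_{i-2}M_{b_{i-1}}=\eta_iM_{b_{i-1}}/256$ to $F\Lambda F^\top$. By (\ref{weights-eq}), the remaining terms of $V$ sum to at most $139\sigma I$. Hence
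$$I-F(I-\Lambda)^2F^\top\succeq F\Lambda F^\top\succeq V/256.$$
Next, $W_i^{-1/2}F\Pi_{\le b_i}$ is a contraction and $\Lambda$ commutes with $\Pi_{\le b_i}$. It follows that $Y_i(I-\Lambda)F^\top=Y_i'W_i^{1/2}$ with $\|Y_i'\|\le2\theta$, and so
$$\Xi(I-\Lambda)F^\top+F(I-\Lambda)\Xi^\top\succeq-4\theta V.$$
Since $\sum_i\eta_i\le1$, convexity gives $\Xi\Xi^\top\preceq\sum_i\eta_iW_i^{1/2}Y_iY_i^\top W_i^{1/2}\preceq4\theta^2V$. These three bounds prove (\ref{slack-eq}), because $4\theta+4\theta^2\le1/512$.

\vspace{2mm}
\noindent\textit{The loss of orthogonality.} Let $X=Z\hat E^\top\Pi_{\le t}$. By (\ref{orth-eq}),
$$X=\sum_i\eta_i\sum_{r\in\mathcal{I}_i,\,r\ge t}D_rF\Pi_{>r}\hat E^\top\Pi_{\le t}.$$
We have $\|V^{-1/2}W_i^{1/2}\|\le\eta_i^{-1/2}$. Thus (\ref{ramp2-eq}) and (\ref{weights-eq}) give
$$\|V^{-1/2}X\|\le\frac{104}\theta\sum_i\sqrt{\eta_i\delta_i}\le2^{21}\sqrt\sigma.$$
Combining this with (\ref{slack-eq}), we obtain
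\begin{equation}\label{error-eq}
XX^\top\preceq\varepsilon(I-ZZ^\top).
\end{equation}
Every $r$ in the sum is at least $b-2m$, and the rows of $\hat E$ up to time $b-3m$ vanish on the columns after $b-2m$. Therefore $X\Pi_{\le b-3m}=0$.

\vspace{2mm}
\noindent\textit{The contraction property.} Take the rows of $\hat E$ up to time $t$, multiply those after $b-3m$ by $\sqrt{1-\varepsilon}$, and stack them on $Z$. The rows of $\hat E$ that were not scaled are orthonormal and are orthogonal to all the other rows. For the other rows, the identity minus the Gram matrix is
$$\begin{bmatrix}\varepsilon I&-\sqrt{1-\varepsilon}\,X^\top\\-\sqrt{1-\varepsilon}\,X&I-ZZ^\top\end{bmatrix},$$
where $X$ is restricted to the times in $(b-3m,t]$. By (\ref{error-eq}) and a Schur complement, this matrix is positive semidefinite. The stacked matrix is thus a contraction, and so is its restriction to the columns after $t$.
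\end{proof}

\subsection{Erasing the history at all times}
We now apply Lemma \ref{cut-lemma} repeatedly. The losses do not accumulate, because each row is scaled at most twice.

\begin{lemma}\label{band-lemma}
Let $N$ be strictly upper triangular and satisfy (\ref{local-eq}) for all $t$. There is a matrix $L$, supported on $t-5m<s\le t$, with $\|N-L\|\le1+4\varepsilon$.
\end{lemma}

\begin{proof}
By Theorem \ref{arveson-thm}, some contraction $E$ has strictly upper triangular part $N$. We modify $E$ while moving a marker $a$ backwards from $T-1$ in steps of $3m$. We maintain three properties: $E$ is a contraction; its strictly upper triangular part is obtained from $N$ by scaling block rows by factors in $(0,1]$; and its rows after $a$ vanish on the columns up to $a-2m$.

Let $b=a-3m$. Let $E_1$ and $E_2$ consist of the rows of $E$ up to $a$ and after $a$, respectively, and put $U=(I-E_2^\top E_2)^{1/2}$. Since $E_1^\top E_1\preceq U^2$, the matrix $\tilde E=E_1U^\dagger$ is a contraction with $\tilde EU=E_1$. The matrix $U$ is the direct sum of the identity on the times up to $a-2m=b+m$ and a matrix acting on later times. The rows of $E_1$ up to $b$ vanish after column $b+m$, so they coincide with the corresponding rows of $\tilde E$. In particular, $\tilde E$ is localized up to time $b$.

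Apply Lemma \ref{cut-lemma} to $\tilde E$, and replace $E_1$ by $\tilde E'U$. The new matrix $E$ is a contraction, since $U^2+E_2^\top E_2=I$. By the block form of $U$, properties (i) and (ii) hold between the old and the new $E_1$. The rows in $(b,a]$ now vanish on the columns up to $b-2m$, as do the unchanged rows after $a$. We may therefore move the marker to $b$. Rows after the marker are never changed again.

Once the marker is negative, we have $E_{t,s}=0$ for $s\le t-5m$. The strictly upper triangular part of each row has been multiplied at most once by $\sqrt{1-\varepsilon}$ and at most once by $1-\sigma$. So the strictly upper triangular part of $E$ is $\Delta N$, with $\Delta$ diagonal and $(1-2\varepsilon)I\preceq\Delta\preceq I$. The matrix $L=N-\Delta^{-1}E$ has the required support, and $\|N-L\|\le(1-2\varepsilon)^{-1}\le1+4\varepsilon$.
\end{proof}

\subsection{The general case}\label{general-sec}
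\begin{proof}[Proof of Theorem \ref{upper-thm}]
Let $N$ be as in Lemma \ref{reduction-lemma}. It suffices to find $L$ supported on $t-\ell\le s\le t$ with $\|N-L\|\le\gamma_0+O(\mathcal{E}(\ell))$; the gains are then $K_{t,k}=H_t^{-1/2}L_{t,t-k}$. We may assume that $\gamma_0>0$, since otherwise $N=0$.

Let $N^{(j)}$ retain the entries of $N$ with $\lfloor s/2^j\rfloor-\lfloor t/2^j\rfloor\ge2$. If we group times into intervals of length $2^j$, then $N^{(j)}-N^{(j+1)}$ consists of whole blocks of $N$ on the second and third block superdiagonals. Each of these blocks has norm at most $\gamma_{2^j}$, so $\|N^{(j)}-N^{(j+1)}\|\le2\gamma_{2^j}$. Consequently, whenever $2^j>\ell/20$,
$$\|N^{(j)}\|\le\nu:=2\sum_{i\ge0:\ 2^i>\ell/20}\gamma_{2^i}.$$
At most six terms of this sum have $2^i<2\ell$, and each is at most $20^3\mathcal{E}(\ell)$. The other terms satisfy $\gamma_{2^i}\le2\sum_{2^{i-1}\le h<2^i}\gamma_h/h$. Hence $\nu=O(\mathcal{E}(\ell))$.

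If $\ell<10$, take $L=0$. The matrix $N-N^{(0)}$ is the first superdiagonal of $N$, so $\|N\|\le\gamma_0+\nu$.

If $\ell\ge10$, let $m$ be the largest power of two with $5m\le\ell$, and let $N'=N-N^{(j)}$ with $2^j=m/2>\ell/20$. Then $\|N-N'\|\le\nu$, and $N'_{t,s}=0$ for $s\ge t+m$. Define
$$g=\gamma_0+\nu,\qquad\mu=\max_{0\le h<m}\left(\frac{h+1}m\right)^3(\gamma_h+\nu),\qquad\tau=m(\mu/g)^{1/3}.$$
We have $\mu\le10^3\mathcal{E}(\ell)+\nu$, and the term $h=0$ shows that $\tau\ge1$. Since $\|\Pi_{\le t}N'\Pi_{>t+h}\|\le\gamma_h+\nu$, the matrix $N'/g$ satisfies (\ref{local-eq}) for all $t$, and the associated parameter is $\varepsilon=C_0\mu/g$.

If $\varepsilon\le1/4$, Lemma \ref{band-lemma} gives a matrix $L$ with the required support and
$$\|N-L\|\le g(1+4\varepsilon)+\nu=\gamma_0+2\nu+4C_0\mu.$$
Otherwise $g<4C_0\mu$. By Theorem \ref{arveson-thm}, some matrix of norm at most $g$ has strictly upper triangular part $N'$. Group times into intervals of length $m$, and keep only the block diagonal and the first block superdiagonal of this matrix. The result has norm at most $2g$, and it equals $N'-L$ with $L$ supported on $t-m<s\le t$. Thus $\|N-L\|\le8C_0\mu+\nu$. In both cases $\|N-L\|\le\gamma_0+O(\mathcal{E}(\ell))$.
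\end{proof}

\section{Proofs of the lower bounds}\label{lower-sec}
\begin{proof}[Proof of Theorem \ref{lower-thm}]
In $\mathcal{P}(c,d)$ the matrices $P_t$ are diagonal and the first coordinate of $Ax_t+B_ww_t$ is zero, so $\bar u_t=0$. Unrolling the dynamics gives
$$x^{d+1}_{t+d+2}=u_t-\sqrt2\,y_t,\qquad y_t=c\,w_{t+1+d}-(1-c^2)w_{t+1}.$$
For $t\le T-d-3$, the part of the cost that involves $u_t$ is
$$u_t^2+(u_t-\sqrt2\,y_t)^2=(\sqrt2\,u_t-y_t)^2+y_t^2,$$
so $v_t=\sqrt2\,u_t$ and $(Nw)_t=y_t$. At later times, $v_t=u_t$ and $(Nw)_t=0$.

For $d\le t\le T-d-3$, the nonzero part of $\Pi_{\le t}N\Pi_{>t}$ is the direct sum of $cI_{d-1}$ and
$$\begin{bmatrix}c&0\\-(1-c^2)&c\end{bmatrix},$$
whose singular values are $1$ and $c^2$. For other $t$ we obtain a submatrix of this direct sum. Hence $\gamma_0=1$. For $1\le h\le d$ only the diagonal of entries $c$ contributes to $\gamma_h$, and for $h>d$ nothing does. This gives the stated values.

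For the two lower bounds, let $\xi_t$, $t\in\mathbb{Z}$, be independent standard Gaussian variables. Consider any controller with history $\ell$ and finite level $\gamma$. For every Gaussian disturbance,
\begin{equation}\label{bayes-eq}
\gamma^2\expect\|w\|_2^2\ge\sum_{t=0}^{T-d-3}\expect(y_t-v_t)^2,
\end{equation}
and $v_t$ is a function of $w_{t-\ell},\ldots,w_t$.

\vspace{2mm}
\noindent(a) Take $w_t=\xi_t-c\,\xi_{t-d}$ for $0\le t<T$. Then $\expect w_t^2=1+c^2$ and
$$y_t=c\,\xi_{t+1+d}-\xi_{t+1}+c(1-c^2)\xi_{t+1-d}.$$
Define $\zeta_t=\sum_{j=1}^{k+1}c^{k+1-j}\xi_{t+1-jd}$. The times in $[t-\ell,t]$ congruent to $t+1$ modulo $d$ are $t+1-jd$ for $1\le j\le k$. At those which lie in the horizon,
$$\expect[\zeta_tw_{t+1-jd}]=c^{k+1-j}-c\cdot c^{k-j}=0.$$
Disturbances in other residue classes involve different Gaussian variables. Thus $\xi_{t+1+d}$, $\xi_{t+1}$ and $\zeta_t$ are mutually orthogonal and independent of $v_t$. Bessel's inequality and the bound $\expect\zeta_t^2\le k+1$ give
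$$\expect(y_t-v_t)^2\ge c^2+1+\frac{(1-c^2)^2c^{2(k+1)}}{k+1}\ge1+c^2+\frac1{4(k+1)^3},$$
where we used $1-c^2=1/(k+1)$ and $(1-\frac1{k+1})^{k+1}\ge1/4$. Since $k+1\le3\ell/d$, inequality (\ref{bayes-eq}) yields
$$\gamma^2\ge\left(1-\frac{d+2}T\right)\left(1+\frac1{216}\left(\frac d\ell\right)^3\right).$$
This is at least $1+(d/\ell)^3/250$ when $T\ge5000\,\ell^3/d^2$.

\vspace{2mm}
\noindent(b) Take $w_t=\xi_t-\xi_{t-d}$, so that $\expect w_t^2=2$. No time in $[t-\ell,t]$ is congruent to $t+1$ modulo $d=\ell+2$, so $y_t$ is independent of $v_t$. Therefore
$$\frac12\expect(y_t-v_t)^2\ge c^2+(1-c^2)^2+c(1-c^2)=1+c(1-c)(1-c^2)\ge1+\frac{3c}8.$$
Now (\ref{bayes-eq}) gives $\gamma^2\ge(1-(d+2)/T)(1+3c/8)\ge1+c/3$.
\end{proof}

The same argument applies to randomized controllers whose guarantee holds in expectation, since an independent random seed preserves the independence used above.

To obtain a single system for all $\ell$, take $d=1$ and run the systems of part (a) for $\ell=1,2,\ldots$ one after another, each for $5000\,\ell^3$ steps, separated by three steps with $B_{w,t}=0$. The nonzero entries of $N$ from different segments lie in disjoint rows and columns, so $\gamma_0=1$ and $\gamma_2=0$. Once the horizon contains the $\ell$-th segment, placing the Gaussian disturbance on that segment gives $\beta_\ell^2\ge1+1/(250\,\ell^3)$.

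\begin{proof}[Proof of Corollary \ref{feedback-cor}]
We may assume that the level $\gamma$ is at most $2$. Since $\|N\|\le2$, we have $\|u\|_2\le\|v\|_2\le4\|w\|_2$. Since $A^3=0$ and the system matrices are bounded, it follows that $\|x\|_2=O(\|w\|_2)$. Define
$$u_t'=u_t-K_t(A+B_uK_{t-1})\cdots(A+B_uK_{t-\ell})x_{t-\ell}$$
for $t\ge\ell$, and $u'_t=u_t$ for $t<\ell$. Unrolling $\ell$ steps of the closed loop shows that $u'_t$ depends only on $w_{t-2\ell},\ldots,w_t$. Moreover, $\|u-u'\|_2=O(\kappa^2\rho^\ell\|w\|_2)$. By Lemma \ref{reduction-lemma}, the controller $w\mapsto u'$ has level at most $\gamma+O(\kappa^2\rho^\ell)$. Hence
$$\gamma\ge\beta_{2\ell}-O(\kappa^2\rho^\ell)=1+\Omega(\ell^{-3})$$
for all sufficiently large $\ell$.
\end{proof}

\end{document}
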